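\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Partial Identification of Causal Influences in Quantum Processes:\\
One Bit per Confounded Locus for Local Unital Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When observational data and a causal diagram fail to determine the effect of an intervention, one wants to know how much they leave undetermined. For confounded classical variables there is no limit. We show that there is a sharp limit for finite-dimensional quantum processes observed by arbitrary local projective measurements. Define the ambiguity of an intervention as the least trace of an operator that dominates every result compatible with the data. For local unital instruments, which include unitary gates and uniformly randomized trials, the ambiguity is at most $2^c$, where $c$ is the number of intervened loci that are confounded. This holds in all dimensions and for all hidden mechanisms. In every circuit diagram the value $2^c$ is attained by suitable models and unitary interventions, whereas the classical ambiguity is unbounded as soon as $c\ge1$. We then find the exact worst case for any diagram and any fixed local instruments, allowing each locus to carry a spectator system that the instrument does not touch. It is a product of semidefinite programs, one for each confounded intervened locus, and each factor measures to within one bit how much the instrument erases. Finally, we use the noncommutative Grothendieck inequality to show that, for unital instruments and product events, the diagram-independent form of the bound can be estimated from a number of runs that does not depend on the dimension.
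\end{abstract}

\section{Introduction}

A hidden common cause usually prevents one from computing the effect of an intervention from observations. Classical causal inference responds in two ways. It finds the diagrams in which the effect can be computed anyway \cite{TP,SP}, and in the others it bounds the effect \cite{Manski,BP}. Without further assumptions the bounds are weak. Observation says nothing about how a unit would respond to a treatment it never receives, so an outcome that is never seen can be very likely under intervention.

Ried et al.\ \cite{Ried} discovered that quantum systems can behave better. In certain families of two-qubit scenarios, projective measurements alone separate a direct cause from a common cause. Friend and Kissinger \cite{FK} made this the basis of a general identification problem, extending the string-diagrammatic approach of \cite{JKZ}. Their causal models are circuits with holes, called loci. Projective measurements at the loci count as observations, and arbitrary instruments count as interventions. They proved quantum versions of the front-door criterion and of a broader criterion, and they showed that identification can fail, as it does classically. Their results suggest that the two theories run in parallel, and that the advantage found in \cite{Ried} belongs to special scenarios.

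This article shows that the theories separate completely once one asks \emph{how badly} identification fails. We call the least trace of an operator dominating all interventional results compatible with the data the \emph{ambiguity} of the intervention. Suppose that each intervention is local and unital, and that $c$ of the intervened loci are confounded. Then the quantum ambiguity is at most $2^c$. Thus one run of the experiment can reveal at most $c$ bits about the model beyond what the observational statistics already contain. In every diagram, some models and interventions attain this bound, and in every diagram with $c\geq1$ the classical ambiguity is unbounded (Theorem~\ref{thm:unital}).

Our main result, Theorem~\ref{thm:exact}, treats every diagram and every choice of local instruments $\cI_v$, unital or not. If the loci may carry untouched spectator systems, the worst-case ambiguity is exactly
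\[
\prod_{v\ \text{intervened and confounded}}\gamma(\cI_v),
\qquad\text{where}\quad \lambda(\cI_v)\le\gamma(\cI_v)\le\lambda(\cI_v)+1 .
\]
Here $\gamma$ is the value of a semidefinite program on a single locus, and $\log_2\lambda$ is the number of bits that the instrument erases.

The reason for the upper bound is short. Projective measurements in different bases disturb a system in different ways. Taken together they determine the sum of the effects of an intervention and of its adjoint, and both terms are positive. More work is needed to show that, in the worst case, no diagram allows a better bound. It also takes an argument to show that the bound can be estimated in high dimension, and we give one for product events in Proposition~\ref{prop:groth}.

Earlier work addresses neighboring questions. Milz, Pollock and Modi \cite{MPM} reconstruct a process on the linear span of the available operations, including rank-one projections. Our bounds concern operations outside the span. The paper \cite{BFK} develops identification for Markovian models, and \cite{Hayashi,TBP} study when projective data distinguish causal structures. Bounds on the effect of a classical treatment with a quantum common cause are given in \cite{GMC}. Zhang, Lin and Yao \cite{ZLY} obtain sharp partial identification for randomized quantum experiments, where the uncertainty comes from incomplete final measurements rather than confounding. We know of no earlier dimension-independent multiplicative bound for confounded quantum interventions.

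The results have two kinds of consequences. For the study of devices with unknown memory, they give upper bounds on the probabilities of rare events under controls that were never applied. For foundations, they limit fine-tuning of the kind discussed in \cite{WS}: an influence that is invisible to all projective measurements can carry at most one bit per use under unital encodings (Proposition~\ref{prop:hidden}).

\section{Preliminaries}

We work in the process theory $\mathbf{CPM}$ of finite-dimensional quantum systems and completely positive (CP) maps. For comparison we use the theory $\mathbf{Mat}[\mathbb R_+]$ of nonnegative matrices. A \emph{channel} is a causal process, that is, a trace-preserving CP map or a stochastic matrix.

A \emph{map on} a quantum system $X$ will mean a Hermiticity-preserving linear map from operators on $X$ to operators on $X$. Maps form a real vector space. We write $\cJ\le\cK$ when $\cK-\cJ$ is CP, and we put $\cL_K(\rho)=K\rho K^\dagger$. The norm $\|\cdot\|$ is the operator norm.

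\begin{defn}
An \emph{instrument} on $X$ is a finite family $\cI=(\cI_a)$ of CP maps on $X$ whose sum is a channel. Its \emph{erasure factor} is $\lambda(\cI)=\|\sum_a\cI_a(\one)\|$. It is \emph{unital} if $\sum_a\cI_a(\one)=\one$, or equivalently if $\lambda(\cI)=1$. A \emph{projective measurement} is an instrument $(\cL_{P_j})$, where the $P_j$ are orthogonal projections, of any ranks, that sum to $\one$.
\end{defn}

The number $\log_2\lambda$ is the single-shot Landauer cost, in bits, of the summed channel on inputs of full rank \cite{Faist}.

\begin{example}\label{ex:instr}
Unitary channels and projective measurements are unital. So is the \emph{randomized trial} on a $d$-level system, which discards the input, prepares a uniformly random basis state, and records which one: $\cI_x(\rho)=\frac1d\Tr(\rho)\proj{x}$. The \emph{surgical intervention} $\rho\mapsto\Tr(\rho)\proj{x}$ for a fixed $x$ has $\lambda=d$.
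\end{example}

The adjoint of a map is defined by $\Tr[B\,\cJ(A)]=\Tr[\cJ^\dagger(B)A]$. It preserves complete positivity. We call $\cJ$ \emph{symmetric} if $\cJ^\dagger=\cJ$.

\begin{prop}\label{prop:span}
The real span of the maps $\cL_P$, for $P$ a projection, is the space of symmetric maps. Every symmetric CP map has the form $\sum_i\cL_{A_i}$ with each $A_i$ Hermitian.
\end{prop}
\begin{proof}
Fix a basis $(G_\alpha)$ of Hermitian operators. Each map is uniquely of the form $\rho\mapsto\sum c_{\alpha\beta}G_\alpha\rho G_\beta$ with $c$ a Hermitian matrix. It is CP exactly when $c\ge0$, and its adjoint has matrix $c^T$. So the map is symmetric exactly when $c$ is real. In that case, diagonalizing $c$ by a real orthogonal matrix writes the map as $\sum_i\mu_i\cL_{A_i}$, where the $A_i$ are Hermitian and the $\mu_i$ are the eigenvalues of $c$. Finally, if $A=\sum_j a_jP_j$ is a spectral decomposition, then
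\[
\cL_A=\sum_j a_j^2\cL_{P_j}+\sum_{j<k}a_ja_k\,(\cL_{P_j+P_k}-\cL_{P_j}-\cL_{P_k}).\qedhere
\]
\end{proof}

\begin{defn}
A \emph{symmetric cover} of an instrument $\cI$ is a family of symmetric maps $\cS_a\ge\cI_a$. Its \emph{weight} is $\|\sum_a\cS_a(\one)\|$. We write $\gamma(\cI)$ for the least weight of a symmetric cover.
\end{defn}

This is a semidefinite program. The minimum is attained, because the covers of weight at most a given number form a compact set. To state the dual program, call a real linear functional on maps \emph{positive} if it is nonnegative on CP maps. For a density operator $\rho$, let $w_\rho(\cJ)=\Tr\cJ(\rho)$. Note that $w_\rho(\cS)=\Tr[\rho\,\cS(\one)]$ when $\cS$ is symmetric.

\begin{prop}\label{prop:gamma}
Every instrument satisfies $\lambda(\cI)\le\gamma(\cI)\le\lambda(\cI)+1$. Moreover,
\begin{equation}\label{eq:dual}
\gamma(\cI)=\sup\ \sum_a w_a(\cI_a),
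\end{equation}
where the supremum runs over density operators $\rho$ of full rank and positive functionals $w_a$ that agree with $w_\rho$ on symmetric maps.
\end{prop}
\begin{proof}
Any cover has $\cS_a(\one)\ge\cI_a(\one)$, so $\gamma\ge\lambda$. The cover $\cS_a=\cI_a+\cI_a^\dagger$ has weight $\lambda+1$, since $\sum_a\cI_a^\dagger(\one)=\one$.

For $w_a$ as in \eqref{eq:dual} and any cover, $\sum_a w_a(\cI_a)\le\sum_a w_a(\cS_a)=\Tr[\rho\sum_a\cS_a(\one)]$. So the supremum is at most $\gamma$. For the converse, put
\[
q_\rho(\cJ)=\inf\{w_\rho(\cS):\cS\text{ symmetric},\ \cS\ge\cJ\}.
\]
The symmetric map $A\mapsto\Tr(A)\one$ is interior to the CP cone, and $q_\rho\ge w_\rho$. Hence $q_\rho$ is finite on all maps. It is sublinear, and it equals $w_\rho$ on symmetric maps. The weight of a cover is $\max_\rho\sum_aw_\rho(\cS_a)$. This expression is bilinear, the covers form a convex set, and the density operators form a compact convex set. The minimax theorem \cite{Sion} therefore gives $\gamma=\max_\rho\sum_aq_\rho(\cI_a)$. Mixing a maximizer with weight $\varepsilon$ of the maximally mixed state gives a $\rho$ of full rank with $\sum_aq_\rho(\cI_a)\ge(1-\varepsilon)\gamma$.

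By the Hahn--Banach theorem there is a linear $w_a\le q_\rho$ with $w_a(\cI_a)=q_\rho(\cI_a)$. It is positive, because $q_\rho(-\cK)\le0$ for CP maps $\cK$. Applying $w_a\le q_\rho$ to $\pm\cS$ shows that it agrees with $w_\rho$ on every symmetric $\cS$.
\end{proof}

\begin{example}\label{ex:gamma}
The surgical intervention has $\gamma=d$, as the cover $\cI+\cI^\dagger-\cL_{\proj x}$ has weight $d=\lambda$. The randomized trial has $\gamma=2-1/d$. The cover $\cI_x+\cI_x^\dagger-\frac1d\cL_{\proj x}$ has this weight. For the matching bound in \eqref{eq:dual}, take $\rho=\one/d$ and
$w_x(\cJ)=\frac1d\sum_{j,k}\theta_{jk}\langle k|\cJ(\proj j)|k\rangle$,
where $\theta_{jx}=2$ and $\theta_{xj}=0$ for $j\ne x$, and all other $\theta_{jk}$ equal $1$.
\end{example}

\section{Interventional causal models and their ambiguity}

We use the circuits with holes of \cite{FK}, described as graphs.

\begin{defn}
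A \emph{diagram} $D$ is a finite directed acyclic graph, with parallel edges allowed, whose vertices are called \emph{boxes} and whose edges are called \emph{wires}. Some wires are \emph{loci}, and the others are \emph{hidden}. A \emph{model} of $D$ assigns a system to each wire, and to each box an arbitrary channel from its incoming wires to its outgoing wires.
\end{defn}

A locus is a gap in a wire, between its \emph{source} box and its \emph{target} box, into which a map can be inserted. A box with no outgoing wires discards its inputs.

Fix a locus $Y$, at which we read the outcome. Let $D_Y$ be the set of boxes from which a directed path leads into the wire $Y$. Every wire entering a box of $D_Y$ starts in $D_Y$. Call a locus \emph{inner} if both of its ends lie in $D_Y$. These are the loci that have $Y$ as a descendant. Fix a set $A$ of inner loci, at which we intervene.

\begin{defn}
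A \emph{district} is a connected component of the undirected graph formed by $D_Y$ and the hidden wires between its boxes. An inner locus is \emph{confounded} if its source and target lie in the same district. We write $A_c$ for the set of confounded loci in $A$, and $c=|A_c|$.
\end{defn}

Districts are the c-components of Tian and Pearl \cite{TP}. The treatment in the front-door diagram of \cite{FK} is not confounded in this sense, since its target box forms a district by itself.

Let $M$ be a model, and let $\cJ=(\cJ_v)$ be maps at the inner loci. Write $T^M(\cJ)$ for the operator arriving at $Y$ when all other wires leaving $D_Y$ are discarded. By causality, boxes outside $D_Y$ play no role. The function $T^M$ is multilinear. Its value is positive when all $\cJ_v$ are CP, and has trace one when they are all channels. We omit the superscript when the model is clear.

An \emph{intervention} $\cI$ is a choice of an instrument $\cI_v$ at each $v\in A$, with identity maps at the other inner loci. Its \emph{result} is the classical-quantum state with blocks
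\[
\omega^M_a=T^M\big((\cI_{v,a_v})_v\big),\qquad a=(a_v)_{v\in A}.
\]
Two quantum models are \emph{observationally equivalent}, written $M\sim M'$, if they have the same systems at the loci and give the same joint outcome probabilities for every choice of projective measurements at all the loci. Their hidden systems may differ. Two classical models are observationally equivalent if they give the same joint distribution when each locus is read and its value is passed on unchanged.

\begin{defn}
The \emph{ambiguity} of the intervention $\cI$ at the model $M$ is
\[
r(M,\cI)=\inf\Big\{\sum_a\Tr\sigma_a:\ \sigma_a\ge\omega_a^{M'}\text{ for all $a$ and all }M'\sim M\Big\}.
\]
\end{defn}

The ambiguity is $1$ exactly when the data determine the result. If the result is measured, with outcomes $z$, then
\begin{equation}\label{eq:shtarkov}
\sum_z\ \sup_{M'\sim M}P^{M'}(z)\ \le\ r(M,\cI).
\end{equation}
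For classical models with $z=(a,y)$ this is an equality, so $r$ is the sum of the sharp upper bounds on the interventional probabilities. In general, \eqref{eq:shtarkov} shows that at most $r$ compatible results can be perfectly distinguishable. It also shows that each $P^{M'}$ is within relative entropy $\log_2 r$ of one fixed distribution. Hence, under any prior on the compatible models, one run of the experiment has mutual information at most $\log_2r$ with the model. The quantity itself is standard: it is Shtarkov's sum \cite{Shtarkov}, and its logarithm is a radius in max-relative entropy \cite{Datta}.

Friend and Kissinger restrict attention to \emph{positive} models. These are the models for which every nonzero state on the wires leaving the loci, together with every nonzero effect on the wires arriving at them, gives a strictly positive number. Our upper bounds do not need positivity, and our lower bounds survive it.

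\section{Scenarios with arbitrary confounding}

We begin with a bound that makes no use of the shape of the diagram.

\begin{prop}\label{prop:free}
Let $M$ be a quantum model. For each $v\in A$, let $\cS_v$ be a symmetric cover of $\cI_v$ of weight $\gamma_v$. Put $\sigma_a=T^M((\cS_{v,a_v})_v)$. Then $\sigma_a$ is determined by the observational data, and
\[
\omega_a^{M'}\le\sigma_a\quad\text{for all }M'\sim M,\qquad\quad \sum_a\Tr\sigma_a\le\prod_{v\in A}\gamma_v .
\]
\end{prop}
\begin{proof}
The data give $\Tr[Q\,T^M((\cL_{P_v})_v)]$ for all projections $P_v$ and $Q$. By Proposition~\ref{prop:span} and multilinearity, they determine $T^M$ on all tuples of symmetric maps. In particular, $\sigma_a$ is the same for $M$ and $M'$. Now compute it in $M'$, writing $\cS_{v,a_v}=\cI_{v,a_v}+(\cS_{v,a_v}-\cI_{v,a_v})$ and expanding. One term is $\omega_a^{M'}$, and the others are positive.

Since $\sum_b\cS_{v,b}^\dagger(\one)\le\gamma_v\one$, the family $\cS_v/\gamma_v$ becomes an instrument when one further outcome is added. The probabilities of the original outcomes sum to at most one, which gives the trace bound.
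\end{proof}

The proof uses only the multilinearity, positivity and normalization of $T$. It therefore applies also to models with complete common causes \cite{BLO}, and to process matrices \cite{OCB} with $Y$ in the global future.

\begin{example}\label{ex:bow}
In the \emph{bow} diagram, one box feeds a second through both a locus $X$ and a hidden wire, and the second box feeds $Y$. Let $X$ be binary, and let $Y$ have $n$ classical values. For classical models, Manski's sharp bounds \cite{Manski} are
\[
P(0,y)\le P(y\mid \mathrm{do}(0))\le P(0,y)+P(X=1),
\]
and similarly for $\mathrm{do}(1)$. The randomized trial thus has ambiguity $(n+1)/2$, whatever the data.

Now let $X$ be a qubit. Write $P_1,P_2,P_3$ for the distributions obtained by measuring the three Pauli observables at $X$, and $P_0$ for the distribution obtained by leaving $X$ alone. The bit-flip channel $\cL_{|0\rangle\langle1|}+\cL_{|1\rangle\langle0|}$ equals the sum of the first two Pauli dephasing channels minus the identity. Hence
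\[
P_3(0,y)\le P(y\mid \mathrm{do}(0))\le P_3(0,y)+P_1(y)+P_2(y)-P_0(y).
\]
The widths of these intervals sum to $1$ for every $n$, and the randomized trial has ambiguity at most $3/2$.
\end{example}

The same reasoning limits how much influence can go unnoticed.

\begin{prop}\label{prop:hidden}
Let $A=\{X\}$, leave the other loci alone, and let $\rho$ be the state arriving at $X$. Suppose that there is a state $\sigma$ with $T(\cL_P)=\Tr(\rho P)\,\sigma$ for all projections $P$, so that observation shows neither correlation nor disturbance at $Y$. If one of $n$ equally likely messages is encoded by a unital channel at $X$, then it can be decoded at $Y$ with probability at most $2/n$. There is such a model that transmits one bit perfectly.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:span}, $T(\cS)=w_\rho(\cS)\sigma$ for all symmetric $\cS$. A unital channel $\mathcal U$ therefore satisfies $T(\mathcal U)\le T(\mathcal U+\mathcal U^\dagger)=2\sigma$. A decoding measurement $(E_i)$ succeeds with probability at most $\frac1n\sum_i\Tr[E_i\,2\sigma]=2/n$.

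For the example, use the bow. The first box sends a uniformly random $g\in\mathbb Z_3$ along both wires. The second box measures $X$ in the standard basis and obtains $g'$. It outputs $g'-g\in\{\pm1\}$ if $g'\neq g$, and a fair sign otherwise. A symmetric map gives the transitions $g\to g'$ and $g'\to g$ equal weight, so the hypothesis holds. The two nontrivial cyclic shifts produce opposite outputs with certainty.
\end{proof}

In the classical bow with $Y=g'-g\in\mathbb Z_n$, by contrast, $Y$ is always observed to be $0$, while shifts at $X$ transmit $\log_2n$ bits.

The expansion in Proposition~\ref{prop:span} has a number of terms that grows with the dimension. One might therefore worry that $\sigma_a$ cannot be estimated for large systems. To show otherwise we use the noncommutative Grothendieck inequality of Pisier \cite{Pisier}, in Haagerup's form \cite{Haagerup}. It states that for every complex bilinear form $B$ on a matrix algebra there are states $\phi_1,\phi_2,\psi_1,\psi_2$ such that
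\begin{equation}\label{eq:groth}
|B(x,y)|\le\|B\|\,\big(\phi_1(x^\dagger x)+\phi_2(xx^\dagger)\big)^{1/2}\big(\psi_1(y^\dagger y)+\psi_2(yy^\dagger)\big)^{1/2}
\end{equation}
for all $x,y$, where $\|B\|=\sup\{|B(x,y)|:\|x\|,\|y\|\le1\}$.

\begin{prop}\label{prop:groth}
Let $\mathcal C$ be the convex hull of the maps $\sum_jc_j\cL_{P_j}$, where $(P_j)$ is a projective measurement and $|c_j|\le1$. In every dimension, each symmetric CP map $\cS$ with $\cS(\one)\le\one$ lies in $32\,\mathcal C$.

Consequently, in Proposition~\ref{prop:free}, let $E=\prod_vE_v$ be a product set of outcomes and let $0\le O\le\one$ be an effect at $Y$. The upper bound $\sum_{a\in E}\Tr[O\sigma_a]$ can be estimated to within $\varepsilon$, with failure probability at most $\delta$, from
$\lceil 2\varepsilon^{-2}\ln(2/\delta)\prod_{v\in A}(32\gamma_v)^2\rceil$
independent runs that use only projective measurements.
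\end{prop}
\begin{proof}
The set $\mathcal C$ is compact, convex and closed under negation. By separation, it suffices to show that $|\varphi(\cS)|\le32$ for every linear functional $\varphi$ with $|\varphi|\le1$ on $\mathcal C$. Let $B$ be the real symmetric bilinear form on Hermitian operators with $B(H,H)=\varphi(\cL_H)$.

Let $H=\sum_jh_jP_j$ have norm at most $1$. Choose independent signs $s_j$ with means $h_j$. Put $S=\sum_js_jP_j$ and $Q=(\one+S)/2$. Then
\[
\cL_H=\mathbb E\,\cL_S-\sum_j(1-h_j^2)\cL_{P_j},\qquad \cL_S=2(\cL_Q+\cL_{\one-Q})-\cL_{\one}.
\]
So $|B(H,H)|\le4$. By polarization, $|B(H,H')|\le8$ for Hermitian contractions $H,H'$.

Extend $B$ complex-bilinearly. Given contractions $x$ and $y$, multiply $x$ by a phase so that $B(x,y)$ is real. Write $x=x_1+ix_2$ and $y=y_1+iy_2$, with Hermitian parts. Then $B(x,y)=B(x_1,y_1)-B(x_2,y_2)$, so $\|B\|\le16$. By Proposition~\ref{prop:span}, $\cS=\sum_i\cL_{A_i}$ with $A_i$ Hermitian and $\sum_iA_i^2\le\one$. Now \eqref{eq:groth} and the Cauchy--Schwarz inequality give $|\varphi(\cS)|\le\sum_i|B(A_i,A_i)|\le32$.

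For the second claim, apply the first to $\gamma_v^{-1}\sum_{b\in E_v}\cS_{v,b}$ for each $v$. In each run, draw a projective measurement and its scores $c_j$ from the resulting mixture, independently at each $v$. Measure $O$ at $Y$. Multiply the observed eigenvalue of $O$ by the scores of the observed outcomes and by $\prod_v32\gamma_v$. By multilinearity this is an unbiased estimator. Its modulus is at most $\prod_v32\gamma_v$, so Hoeffding's inequality gives the claim.
\end{proof}

For unital instruments one may take $\gamma_v=2$, and the number of runs is then independent of all dimensions. Kotowski and Oszmaniec \cite{KO} obtain a dimension-independent simulation of the outcome statistics of general measurements by projective ones. Proposition~\ref{prop:groth} instead concerns expectation values, and it includes the state left behind.

\section{The general case of a known diagram}

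When the diagram is known, only the confounded loci need to be covered. The proof adapts the c-component factorization of \cite{TP}, and working with polynomials removes the need for positivity.

\begin{prop}\label{prop:upper}
The observational data of a quantum model determine $T(\cJ)$ whenever $\cJ_v$ is symmetric at every confounded locus $v$. Consequently,
\[
r(M,\cI)\le\prod_{v\in A_c}\gamma(\cI_v).
\]
\end{prop}
\begin{proof}
Order the boxes of $D_Y$ topologically as $b_1,\dots,b_n$. Attach a Hermitian matrix variable $x_v$ to each inner locus and to $Y$. Define a polynomial $p_k(x)$ from the first $k$ boxes as follows. Cut each of these loci. Apply the effect $\Tr(x_v\,\cdot)$ wherever one of the $k$ boxes outputs $v$, and supply the operator $x_v$ wherever one of them takes $v$ as input. Discard all other wires leaving the set of $k$ boxes. Put $p_0=1$.

Each $p_k$ is determined by the data. At a locus with both ends among the first $k$ boxes we have inserted $\rho\mapsto\Tr(x_v\rho)x_v$. This map is symmetric, so Proposition~\ref{prop:span} applies. At a locus with only its source among them, insert $\cL_P$, and leave all remaining loci alone. Causality removes the remaining boxes and leaves the effect $\Tr(P\,\cdot)$. Such effects span all the effects needed.

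Distinct districts are joined only by loci. So $p_k=\prod_Cp_{C,k}$, where $p_{C,k}$ is formed in the same way from those of the first $k$ boxes that lie in the district $C$. These polynomials are nonzero, since they are positive when every $x_v=\one$. Passing from $k-1$ to $k$ changes only the factor of the district containing $b_k$. Therefore
\[
p_{C,n}=\prod_{k:\,b_k\in C}\frac{p_k}{p_{k-1}}
\]
as rational functions, and the data determine each $p_{C,n}$.

Now use a separate effect $e_v$ and input $s_v$ at each cut, and let $Q_C(e,s)$ be the resulting multilinear form of the district $C$. Thus $Q_C(x,x)=p_{C,n}(x)$. If $v$ is not confounded, each $Q_C$ involves at most one of $e_v$ and $s_v$. So the data determine $Q_C(e,s)$ whenever $e_v=s_v$ at all confounded loci. For $\cJ_v=\Tr(e_v\,\cdot)s_v$ we have
\[
\Tr[e_YT(\cJ)]=\prod_CQ_C(e,s).
\]
Maps of this form span all maps. Those with $e_v=s_v$ span the symmetric maps, by the spectral theorem on the real space of Hermitian operators. This proves the first claim.

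For the second, repeat the proof of Proposition~\ref{prop:free}, using optimal covers at the loci of $A_c$ and the instruments $\cI_v$ themselves on $A\setminus A_c$.
\end{proof}

For lower bounds we need to carry information to $Y$ through an arbitrary diagram. The difficulty is that the information may have to cross a confounded locus. There it could reveal which side of the locus is the input, and so destroy the ambiguity we are trying to create. The following models avoid this. They are related to the parity models that Shpitser and Pearl \cite{SP} use to prove non-identifiability.

Let $G$ be a finite abelian group, and choose $m_b\in G$ for each $b\in D_Y$. In the \emph{flow model}, $Y$ and every wire between boxes of $D_Y$ carry the system $\mathbb C^G$. All other wires carry the trivial system. Each box $b\in D_Y$ measures its inputs in the standard basis. It then outputs basis states chosen uniformly at random subject to
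\[
\text{sum of outputs}=m_b+\text{sum of inputs}.
\]
This is possible because each box of $D_Y$ has at least one output carrying $\mathbb C^G$. Write $F_m$ for the function $T$ of this model. Let $g_v$ be the value arriving at the locus $v$, and let $g'_v$ be the value leaving it.

\begin{prop}\label{prop:flow}
There is a constant $\kappa$ such that
\[
F_m(\cK)=\kappa\sum_{g,g'}\ \prod_{v\text{ inner}}\langle g'_v|\cK_v(\proj{g_v})|g'_v\rangle\ \proj{g_Y},
\]
where the sum is over the assignments that satisfy, for each district $C$,
\begin{equation}\label{eq:flow}
\sum_{v\text{ with source in }C}g_v=\sum_{b\in C}m_b+\sum_{v\text{ with target in }C}g'_v .
\end{equation}
Here $v$ ranges over the inner loci and $Y$. In particular, a confounded locus enters \eqref{eq:flow} only through $g'_v-g_v$, and
\begin{equation}\label{eq:total}
g_Y=\sum_bm_b+\sum_{v\text{ inner}}(g'_v-g_v).
\end{equation}
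\end{prop}
\begin{proof}
All assignments that satisfy the equation at every box receive the same weight from the boxes. Fix the values at the loci, and count the assignments to the hidden wires of $C$. Consider the homomorphism that sends such an assignment to the vector of its net outflows at the boxes of $C$. Since $C$ is connected, its image is the set of vectors with sum zero, as one sees by solving along a spanning tree. The count is therefore the size of the kernel if \eqref{eq:flow} holds, and zero otherwise. Summing \eqref{eq:flow} over the districts gives \eqref{eq:total}.
\end{proof}

Replacing $\cK_v$ by $\cK_v^\dagger$ in this formula has the same effect as exchanging $g_v$ and $g'_v$.

The quantum models below have trivial systems at all loci other than the inner loci and $Y$. Two such models are observationally equivalent exactly when their functions $T$ agree on symmetric maps. We can make them positive without losing this property. Add the depolarizing channel $\mathcal N=(1-\varepsilon)\,\id+\varepsilon\Tr(\cdot)\one/d$ before $Y$ and on both sides of every inner locus. Equivalence is preserved, because $\mathcal N\cS\mathcal N$ is symmetric whenever $\cS$ is. Positivity holds, because with probability bounded away from zero all the arriving systems are replaced by maximally mixed ones. The results converge to the original ones as $\varepsilon\to0$. We refer to this step as \emph{adding noise}.

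\begin{thm}\label{thm:unital}
Let $D$ be any diagram, and let $A$ be a set of inner loci of which $c$ are confounded.
\begin{enumerate}
\item[(a)] For every quantum model and every intervention by unital instruments, $r(M,\cI)\le2^c$. This remains true if each instrument is chosen according to the outcomes at earlier loci, in a fixed order compatible with $D$.
\item[(b)] There are a unitary intervention and $2^c$ observationally equivalent quantum models whose results are distinct basis states of $Y$.
\item[(c)] If $c\ge1$, then for every $n$ there are an intervention by permutations and $n$ observationally equivalent classical models whose results are distinct point distributions.
\end{enumerate}
In (b) and (c) the models can be taken positive, at the cost of an arbitrarily small change in the results.
\end{thm}
\begin{proof}
(a) If $(\cI_a)$ is a unital instrument, then $(\frac12(\cI_a+\cI_a^\dagger))$ is an instrument made of symmetric maps. Make this replacement at every locus of $A_c$, for every history of earlier outcomes. The new protocol has a normalized result $\bar\omega$, which the data determine by Proposition~\ref{prop:upper}. Expanding multilinearly gives $\omega^{M'}\le2^c\bar\omega$ for all $M'\sim M$.

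(b) Take the flow model with $G=\mathbb F_p^{A_c}$ and all $m_b=0$, where $p$ is prime. For $s\in(\mathbb F_p^\times)^{A_c}$, define $M_s$ by a relabeling at each $v\in A_c$: the source divides its output by $s_v$, and the target multiplies its input by $s_v$. In \eqref{eq:flow} and \eqref{eq:total}, this replaces $g'_v-g_v$ by $s_v(g'_v-g_v)$. At each $v\in A_c$, intervene by the shift $g\mapsto g+e_v$, where $e_v$ is the corresponding basis vector of $G$. Use identities on $A\setminus A_c$. By \eqref{eq:total}, $g_Y=s$ with certainty.

Now let $p=3$, so that $s_v=\pm1$. Changing the sign of $s_v$ amounts to exchanging $g_v$ and $g'_v$, and hence to replacing $\cK_v$ by $\cK_v^\dagger$. So the $2^c$ models agree on symmetric maps. Adding noise makes them positive.

(c) Read the models $M_s$ classically. Passive observation imposes $g'_v=g_v$, so the observed distribution does not depend on $s$. There are $(p-1)^c$ models, and $p$ is arbitrary.

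For positivity, replace each value arriving at a locus by a uniform one with probability $\varepsilon$, independently. Given its inputs, a district outputs values that are uniform subject to one linear equation, in which every output has an invertible coefficient. Randomizing any of these outputs makes them all independent and uniform. So the stochastic matrix of each district becomes a mixture of the old matrix and the uniform one, with weights independent of $s$. The observed distribution is still independent of $s$.
\end{proof}

In particular, the interventional channel of \cite{FK} from a locus $X$ to a descendant $Y$ is identifiable exactly when $X$ is not confounded, in line with the classical criterion of \cite{TP}.

We now determine the worst case for each fixed intervention. The key step is to show that any positive functional can be realized, on one rare event, along any path of hidden wires. The idea of perturbing a network so that all but one of the terms cancel appears in Evans's work on classical models \cite{Evans}. Here the perturbation is not small on the chosen event, and it is carried by entanglement swapping.

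\begin{prop}\label{prop:plant}
Let $b_0,\dots,b_k$ be distinct boxes, consecutive ones being joined by a hidden wire in either direction. Suppose that $b_0$ is the source, and $b_k$ the target, of a locus with system $X$. Let $\rho$ be a density operator of full rank on $X$, and let $w$ be a positive functional.

For all sufficiently large $N$ and every $m^*\in\{1,\dots,N\}^{k+1}$, the boxes can be given instruments with the following properties. They use only these hidden wires and the locus. The box $b_i$ reports a value $m_i\in\{1,\dots,N\}$. With the map $\cJ$ inserted at the locus, the report $m$ has weight
\begin{equation}\label{eq:plant}
t_m(\cJ)=N^{-(k+1)}\Big[w_\rho(\cJ)+\theta(m)\big(w(\cJ)-w_\rho(\cJ)\big)\Big],
\end{equation}
where $\theta$ is a real function with $\theta(m^*)=1$.
\end{prop}
\begin{proof}
Let $\tau$ be a purification of $\rho$ on $X\otimes U_0$, with $\dim U_0=\dim X$. Since $\rho$ has full rank, $\cJ\mapsto(\cJ\otimes\id)(\tau)$ is a linear bijection from maps to Hermitian operators, under which CP maps correspond to positive operators. Hence $w(\cJ)=\Tr[B_0(\cJ\otimes\id)(\tau)]$ for some $B_0\ge0$.

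Embed $U_0$ in $U=\mathbb C^R$, with $R>\dim X$ and $R\ge\|\Tr_{U_0}B_0\|$. Choose a unit vector $u$ orthogonal to $U_0$, and put
\[
B=B_0+(R\one-\Tr_{U_0}B_0)\otimes\proj u,\qquad \beta=B-\one,\qquad \alpha=\tau-\rho\otimes\one/R .
\]
Then $B\ge0$ and $\Tr_U\alpha=\Tr_U\beta=0$. Also $w(\cJ)=\Tr[B(\cJ\otimes\id)(\tau)]$. When we expand this, the cross terms vanish, which leaves
\begin{equation}\label{eq:ab}
\Tr[\beta\,(\cJ\otimes\id)(\alpha)]=w(\cJ)-w_\rho(\cJ).
\end{equation}

Let $s_i(m_i)$ be $1$ if $m_i=m_i^*$, and $-1/(N-1)$ otherwise, so that $s_i$ sums to zero. On each hidden wire of the path, the earlier box prepares the maximally entangled state $\Phi$ on $U\otimes U$ and sends one half to the later box. Thus consecutive boxes share $\Phi$, whichever way the wire points. Consider the operators
\[
\tfrac1N\big(\rho\otimes\one/R+s_0(m_0)\,\alpha\big),\qquad
\tfrac1N\big(\one+s_i(m_i)(R^2\Phi-\one)\big)\quad(0<i<k),\qquad
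\tfrac1N\big(\one+s_k(m_k)\,\beta\big).
\]
For $m_i=m_i^*$ they are $\tau/N$, $R^2\Phi/N$ and $B/N$, which are positive. For the other values they are positive once $N$ is large.

The first family sums to $\rho\otimes\one/R$, whose marginal on $U$ is maximally mixed. By the Choi correspondence, $b_0$ can produce this family, on $X$ and the half held by $b_1$, by applying an instrument to its own half of $\Phi$. The other families sum to $\one$, so they are measurements. The box $b_i$ applies its measurement to its two halves. The box $b_k$ applies its measurement to the system leaving the locus and its one half.

The intermediate measurements act on systems that $\cJ$ does not touch, so we may evaluate them first. Suppose that $X$ and the first half held by $b_i$ are described by an operator $Z$. The effect $\one$ at $b_i$ leaves $\Tr_UZ\otimes\one/R$ on $X$ and the half held by $b_{i+1}$. The effect $R^2\Phi$ leaves $Z$, by the teleportation identity. So the outcome $m_i$ acts as
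\[
\rho\otimes\one/R+t\alpha\ \longmapsto\ \tfrac1N\big(\rho\otimes\one/R+s_i(m_i)\,t\alpha\big).
\]
Iterating, and then applying $\cJ$, the last measurement and \eqref{eq:ab}, we obtain \eqref{eq:plant} with $\theta(m)=\prod_is_i(m_i)$.
\end{proof}

\begin{thm}\label{thm:exact}
Let $D$ be any diagram, and let $A$ be a set of inner loci. For each $v\in A$, fix an instrument $\cI_v$ on a system $X_v$. Let $M$ range over the quantum models in which each $v\in A$ carries $X_v\otimes R_v$, for some spectator system $R_v$, and all other systems are arbitrary. Then
\[
\sup_M\ r\big(M,(\cI_v\otimes\id_{R_v})_{v\in A}\big)=\prod_{v\in A_c}\gamma(\cI_v).
\]
The same holds if all models, including those in the definition of $r$, are required to be positive.
\end{thm}
\begin{proof}
If $\cS_v$ is a symmetric cover of $\cI_v$, then $\cS_v\otimes\id$ is a symmetric cover of $\cI_v\otimes\id$ of the same weight. So the upper bound follows from Proposition~\ref{prop:upper}.

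For the lower bound, fix $\varepsilon\in(0,1)$. For each $v\in A_c$, use \eqref{eq:dual} to choose a state $\rho_v$ of full rank and positive functionals $w_{v,a}$, agreeing with $w_{\rho_v}$ on symmetric maps, such that
\[
\sum_aw_{v,a}(\cI_{v,a})\ge(1-\varepsilon)\gamma(\cI_v).
\]
Choose also a path of $k_v$ hidden wires in $D_Y$ from the source of $v$ to its target. Take $N=2^n$ large enough for Proposition~\ref{prop:plant} to apply to all these finitely many functionals. Identify the set of all reports with the group
\[
G=\prod_{v\in A_c}(\mathbb F_2^n)^{k_v+1}.
\]

We define a model $M(a^*,m^*)$ for each $a^*=(a_v^*)_{v\in A_c}$ and each $m^*\in G$. It has two layers, which occupy separate tensor factors of the wires.

The first layer contains, for each $v\in A_c$, the construction of Proposition~\ref{prop:plant} for $\rho_v$, $w_{v,a_v^*}$ and the $v$th part of $m^*$. Different loci use separate registers. For $v\in A\setminus A_c$, the source prepares a fixed state $\rho_v$ on $X_v$ and the target discards $X_v$. For inner loci outside $A$, put $X_v=\mathbb C$.

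The second layer is the flow model for $G$. The box $b$ uses the element $m_b$ that has the reports of $b$ in their own coordinates and zeros elsewhere. Thus $\sum_bm_b$ is the full report $m$. The spectator is $R_v=\mathbb C^G$. On product maps, the model satisfies
\begin{equation}\label{eq:layers}
T\big((\cJ_v\otimes\cK_v)_v\big)=\sum_{m\in G}t_m(\cJ)\,F_m(\cK),
\end{equation}
where $t_m(\cJ)$ is the product of the expressions \eqref{eq:plant} for $v\in A_c$ and of the numbers $w_{\rho_v}(\cJ_v)$ for $v\in A\setminus A_c$. (At the remaining inner loci we take $\cJ_v=\id$.)

We claim that all these models are observationally equivalent. Since $G$ has exponent two, $g'_v-g_v=g_v-g'_v$. By Proposition~\ref{prop:flow}, $F_m$ is therefore unchanged when $\cK_v$ is replaced by $\cK_v^\dagger$ at any one confounded locus. A symmetric map on $X_v\otimes R_v$ is a sum of maps of the form $\cJ\otimes\cK+\cJ^\dagger\otimes\cK^\dagger$. For $v\in A_c$, such a map contributes to \eqref{eq:layers} exactly as $(\cJ+\cJ^\dagger)\otimes\cK$ does. On the symmetric map $\cJ+\cJ^\dagger$, the second term of \eqref{eq:plant} vanishes. All dependence on $(a^*,m^*)$ then disappears, which proves the claim.

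Under the intervention, every $\cK_v$ is the identity, so $F_m(\cK)=\proj m$ by \eqref{eq:total}. Given outcomes $a=(a_v)_{v\in A}$ and $m\in G$, consider the model with $m^*=m$ and $a_v^*=a_v$ on $A_c$. It gives the event $(a,m)$ the probability
\[
\frac1{|G|}\prod_{v\in A_c}w_{v,a_v}(\cI_{v,a_v})\prod_{v\in A\setminus A_c}w_{\rho_v}(\cI_{v,a_v}).
\]
Summing over $(a,m)$ and using \eqref{eq:shtarkov} gives $r\ge(1-\varepsilon)^c\prod_{v\in A_c}\gamma(\cI_v)$. The family of models is finite, so adding noise makes them all positive while changing this sum arbitrarily little. Now let $\varepsilon\to0$.
\end{proof}

The spectators serve only to carry the reports. Suppose that every box on the chosen hidden paths has a directed path to $Y$ that avoids $A$. Then the reports can be forwarded along those paths in place of the flow layer. Equation \eqref{eq:layers} still holds, with no $\cK_v$ at the loci of $A$, and the theorem is true without spectators. This is the case in the bow. By Example~\ref{ex:gamma}, the worst-case ambiguity in the bow is exactly $2-1/d$ for a randomized trial and exactly $d$ for a fixed surgical intervention. The second value shows that unitality cannot be dropped from Theorem~\ref{thm:unital}(a). The next example shows that locality cannot be dropped either.

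\begin{example}\label{ex:swap}
In the bow, replace $X$ by two parallel $d$-level loci, observed separately. Let $V$ be the swap operator on the pair, and let $\rho=\one/d^2$. Define a functional on maps of the pair by linear extension of
\[
w(\cL_K)=d^{-2}\big(\Tr K^\dagger K+|\Tr VK|^2-\Tr K^\dagger VKV\big).
\]
This is well defined, as the right side is a Hermitian form in $K$. It is positive by the Cauchy--Schwarz inequality. For $K=H\otimes H'$ with $H$ and $H'$ Hermitian, the last two terms cancel. So $w$ agrees with $w_\rho$ on products of symmetric maps. However, $w(\cL_V)=d^2$.

Apply Proposition~\ref{prop:plant} to the pair, with $k=1$, and forward both reports to $Y$. As $m^*$ varies, we obtain observationally equivalent models. By \eqref{eq:shtarkov}, the joint unitary intervention $V$ has ambiguity at least $d^2$.
\end{example}

\section{Conclusion}

Quantum and classical causal identification can fail in the same diagrams and yet by very different amounts. Classically, a single confounded locus can hide arbitrarily much about the effect of a reversible intervention. With projective measurements as observations, a confounded locus contributes at most one bit to the logarithm of the ambiguity of a local intervention, beyond the bits that the intervention erases. The difference comes from measurement disturbance. Classical observations never change the value they read, so they cannot bound any map that does. Projective measurements span maps that dominate every instrument. This extends the advantage found by Ried et al.\ from special families to all finite-dimensional processes, in the form of a bound.

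Several questions remain. Theorem~\ref{thm:exact} gives the worst case over data, and particular data can allow tighter bounds. A surgical intervention on an entire locus, with no spectator, can block the reports in our construction. Its exact ambiguity in a general diagram is open, and should involve the hedges of \cite{SP}. We have used degenerate projective measurements throughout, and have not determined what can be done with rank-one measurements alone above dimension two. Finally, Example~\ref{ex:swap} shows that the ambiguity of an intervention acting jointly on several loci can grow with the dimension. The largest possible rate of growth remains to be found.

\end{document}
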